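\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\te}{\tilde{e}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}

\title{Gaussian elimination on analytic functions\\ without a global pivot search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two convergence theorems are proved for the structure-preserving Gaussian elimination procedure
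that Townsend, Wilber, and Wright introduced for low rank approximation on the sphere. Their
theorem requires globally maximal pivots and analyticity in a wide complex region. We assume that
the function is bounded and analytic in longitude in a strip of any half-width $\beta>0$, and we
search for pivots only along circles. First, the error decays geometrically if each pivot is nearly
maximal on its own meridian, its own parallel, and one meridian from a fixed, well separated
sequence. This includes the original procedure. Second, if the search is confined to $n$ independent,
uniformly random meridians, then the approximant has rank at most $2n$ and, with high probability,
error at most $\exp(-\beta n+\mathcal{O}(n^{2/3}\log n))$. This exponential rate is the best possible
for the class. For $\beta<\log 2$, no prescribed sequence of distinct meridians can replace the random
one. On the square, the same arguments show that every sequence of rook pivots gives geometric
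convergence for functions that are bounded and analytic in one variable in a Bernstein ellipse.
\end{abstract}

\noindent{\small\textbf{Key words.} cross approximation, Gaussian elimination, rook pivoting,
partial pivoting, analytic functions}

\smallskip
\noindent{\small\textbf{AMS subject classifications.} 65D05, 65F55, 41A25}

\section{Introduction}
Iterative Gaussian elimination (GE) builds low rank approximations of boundary integral
kernels~\cite{Bebendorf} and of functions on rectangles~\cite{Chebfun2}, spheres~\cite{TWW}, and
disks~\cite{WTW}. Its appeal is that a step needs the function only along the lines through the
pivot. Finding the pivot is another matter. Complete pivoting calls for a two-dimensional
optimization at every step, so implementations use cheaper searches, about which much less has
been proved.

On the sphere, Townsend, Wilber, and Wright~\cite{TWW} use $2\times2$ pivots, regulated by a
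coupling parameter $0<\alpha\le1$, to respect the symmetry of the double Fourier sphere method.
They prove uniform convergence when the pivots are globally maximal and the function is bounded
and analytic in longitude within a distance
\begin{equation}\label{eq:old}
\beta>\pi\max\bigl(3,\sqrt{1+4/\alpha}\,\bigr)
\end{equation}
of $[-\pi,\pi]$~\cite[Sec.~3.3]{TWW}. For their choice $\alpha=1/100$ this means $\beta>62.9$,
whereas a function as simple as $1/(2-x)$ on the unit sphere has a singularity at distance
$\log(2+\sqrt3)\approx1.32$.

In this paper, we remove both~\eqref{eq:old} and the global search. For functions that are bounded
and analytic in longitude in a strip of any half-width $\beta>0$, we prove the following.
\begin{enumerate}
\item[(1)] The error decays geometrically if each pivot is maximal, up to a fixed factor, on three
circles: its meridian, its parallel, and a meridian from a fixed, well separated sequence
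(Theorem~\ref{thm:rook}). The procedure of~\cite{TWW} is a special case.
\item[(2)] If pivots are sought only along $n$ independent, uniformly random meridians, then the rank is at
most $2n$ and the error is at most $\exp(-\beta n+\mathcal{O}(n^{2/3}\log n))$ with probability at least
$1-\exp(-n^{1/3})$ (Theorem~\ref{thm:random}). No approximants of rank $2n$ have a better
exponential rate on this class (Proposition~\ref{prop:lower}).
\item[(3)] If $\beta<\log2$ and the random meridians are replaced by any prescribed sequence of
distinct meridians, then the procedure diverges for some function in the class
(Proposition~\ref{prop:diverge}).
\end{enumerate}
The first two results have counterparts for ordinary GE on the square, for functions that are bounded
and analytic in one variable in a Bernstein ellipse of any parameter $\rho>1$. There, every sequence
of rook pivots converges geometrically, and partial pivoting along lines drawn from the arcsine
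distribution almost surely has error at most $\rho^{-n+o(n)}$ (Corollary~\ref{cor:square}).

The closest earlier results can be grouped by pivoting strategy:
\begin{itemize}
\item \textbf{Complete pivoting, large regions:} Townsend and Trefethen~\cite[Thm.~8.1]{TT} prove
geometric convergence for functions analytic in a large stadium. Wilber, Townsend, and
Wright~\cite[Sec.~3.4]{WTW} extend this to the structure-preserving procedure. Cortinovis, Kressner,
and Massei~\cite{CKM} obtain the rate $(\rho/4)^{-n}$, up to a subexponential factor.
\item \textbf{Complete pivoting, any region:} Gilles~\cite[Cor.~3.4]{Gilles} removes the restriction on
$\rho$ for ordinary GE. If each pivot is within a fixed factor of the global maximum, then under
analyticity in one variable the best of the first $n$ iterates has error
$\mathcal{O}(\sqrt n\,\rho^{-n/2})$. That paper also treats joint analyticity and finite smoothness.
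\item \textbf{Random pivoting:} Divan and Gilles~\cite{DG} analyze pivots drawn with probability
approximately proportional to the squared entries of the residual. For matrices with singular values
$\mathcal{O}(\rho^{-n})$, they obtain the rate $\rho^{-n/2}$ for the best iterate, up to a polynomial
factor. Our meridians are drawn without any knowledge of the residual.
\item \textbf{Partial pivoting:} Bebendorf~\cite{Bebendorf} bounds the error by about $2^n$ times an
interpolation error at the selected lines. This gives convergence only when the region of analyticity
is large.
\item \textbf{Rook pivoting:} The growth factor is quasi-polynomial~\cite{Foster,SU}. This does not
prevent a rook search from overlooking part of the residual forever, and we know of no earlier
convergence theorem that covers all analytic functions.
\end{itemize}

Our starting point is Hadamard's determinant inequality, which was applied to pivots by
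Wilkinson~\cite{Wilkinson}, to greedy algorithms by DeVore, Petrova, and Wojtaszczyk~\cite{DPW}, and to
GE on functions by Gilles~\cite{Gilles}. In those settings a small pivot certifies a small residual.
With a local search it does not, and the main work here is to pass from small pivots to a small
residual by means of analyticity.

We recall the structure-preserving procedure in Section~\ref{sec:review} and collect the basic estimates
in Section~\ref{sec:tools}. Section~\ref{sec:rook} treats rook pivoting, and Section~\ref{sec:random} treats
random meridians. Section~\ref{sec:square} transfers the results to the square. Arithmetic is exact
throughout.

\section{Analytic functions on the sphere and structure-preserving Gaussian elimination}\label{sec:review}

\subsection{Analytic block-mirror-centrosymmetric functions}
The double Fourier sphere method associates with a function $f$ on the unit sphere the function
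\[
\tf(\lambda,\theta)=f(\cos\lambda\sin\theta,\ \sin\lambda\sin\theta,\ \cos\theta),
\qquad (\lambda,\theta)\in\R\times[-\pi,\pi].
\]
It has the block-mirror-centrosymmetric (BMC) structure of~\cite{TWW}, namely
\begin{equation}\label{eq:bmc}
\tf(\lambda+\pi,\theta)=\tf(\lambda,-\theta).
\end{equation}
We call a line of constant $\lambda$, which is a great circle through the poles, a \emph{meridian}.
A line of constant $\theta$ is a \emph{parallel}.

Let $\Sigma_\beta=\{\lambda\in\C:|\im\lambda|<\beta\}$. We write $\|\cdot\|_\infty$ for the supremum
over real arguments. We write $\|\cdot\|_\beta$ for the supremum over $\lambda\in\Sigma_\beta$ and, for
bivariate functions, over real $\theta$. Let $H_\beta^\pm$ be the space of bounded analytic functions
$h$ on $\Sigma_\beta$ with $h(\lambda+\pi)=\pm h(\lambda)$, normed by $\|\cdot\|_\beta$.

\begin{definition}
For $\beta>0$, the class $\A_\beta$ consists of the continuous functions
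$\tf:\R\times[-\pi,\pi]\to\C$ satisfying~\eqref{eq:bmc} such that each $\tf(\cdot,\theta)$ extends
analytically to $\Sigma_\beta$ and $\|\tf\|_\beta<\infty$.
\end{definition}

The hypothesis in~\cite{TWW} is phrased in terms of the stadium of radius $\beta$ about $[-\pi,\pi]$,
and it implies that $\tf\in\A_\beta$. Indeed, the stadium contains the rectangle
$(-\pi,\pi)+\ii(-\beta,\beta)$, and~\eqref{eq:bmc} and the identity theorem continue $\tf$ to all
translates of this rectangle by multiples of $\pi$. Joint continuity follows from continuity in $\theta$
and Cauchy's estimate for $\partial\tf/\partial\lambda$.

\subsection{The structure-preserving step}
Let $\te$ be the current residual, initially $\tf$. The step of~\cite{TWW} with pivot
$(\lambda^*,\theta^*)$ is
\begin{equation}\label{eq:step}
\te(\lambda,\theta)\ \longleftarrow\ \te(\lambda,\theta)-
\begin{bmatrix}\te(\lambda^*-\pi,\theta)&\te(\lambda^*,\theta)\end{bmatrix}M^{\dagger}
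\begin{bmatrix}\te(\lambda,\theta^*)\\ \te(\lambda,-\theta^*)\end{bmatrix},
\qquad M=\begin{bmatrix}a&b\\ b&a\end{bmatrix}.
\end{equation}
Here $a=\te(\lambda^*-\pi,\theta^*)$, $b=\te(\lambda^*,\theta^*)$, and $M\neq0$. The pseudoinverse
$M^\dagger$ is formed after discarding any singular value below $\alpha\sigma_1(M)$, where
$0<\alpha\le1$. Set
\[
\te^{\pm}(\lambda,\theta)=\tfrac12\bigl(\te(\lambda,\theta)\pm\te(\lambda+\pi,\theta)\bigr),
\qquad \sigma=\max\{|\te^+|,|\te^-|\}.
\]
Then $\te=\te^++\te^-$. Since $|\te^\pm|$ is $\pi$-periodic in $\lambda$ and even in $\theta$, pivots
can be taken in $[0,\pi)\times[0,\pi]$.

The eigenvectors of $M$ are $(1,\pm1)^T$, with eigenvalues $a\pm b=\pm2\te^\pm(\lambda^*,\theta^*)$.
Hence $\sigma_1(M)=2\sigma(\lambda^*,\theta^*)$, and the pivoting strategy of~\cite{TWW} maximizes
$\sigma$ globally. Diagonalizing $M$, as in~\cite[Sec.~3.2]{TWW}, shows that~\eqref{eq:step} acts on
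each part $s\in\{+,-\}$ by
\begin{equation}\label{eq:parts}
\te^s(\lambda,\theta)\ \longleftarrow\ \te^s(\lambda,\theta)
-\frac{\te^s(\lambda,\theta^*)\,\te^s(\lambda^*,\theta)}{\te^s(\lambda^*,\theta^*)}
\qquad\text{if } |\te^s(\lambda^*,\theta^*)|\ge\alpha\,\sigma(\lambda^*,\theta^*),
\end{equation}
and leaves that part unchanged otherwise. In the first case we say that the part is \emph{updated}.
A part that attains $\sigma$ at the pivot is always updated.

\section{Analyzing Gaussian elimination with partial pivoting}\label{sec:tools}
By~\eqref{eq:parts}, each part undergoes ordinary GE with imperfect pivots. We study one part in
isolation.

\begin{definition}\label{def:scalar}
Let $Y$ be a compact interval, $s\in\{+,-\}$, and $\tau\ge1$. Let $f:\R\times Y\to\C$ be continuous,
with $f(\cdot,\theta)\in H_\beta^s$ for all $\theta$ and $\|f\|_\beta\le1$. A \emph{GE sequence with
tolerance $\tau$} starts from $e_0=f$, and its $j$th step uses a longitude $\lambda_j\in[0,\pi)$. If
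$e_{j-1}(\lambda_j,\cdot)\equiv0$, then the step is \emph{idle} and $e_j=e_{j-1}$. Otherwise, it uses a
pivot $p_j=e_{j-1}(\lambda_j,\theta_j)$ with
\begin{equation}\label{eq:partial}
\|e_{j-1}(\lambda_j,\cdot)\|_\infty\le\tau|p_j|,
\end{equation}
and
\[
e_j(\lambda,\theta)=e_{j-1}(\lambda,\theta)-r_j(\lambda)c_j(\theta),\qquad
r_j=e_{j-1}(\cdot,\theta_j),\quad c_j=e_{j-1}(\lambda_j,\cdot)/p_j .
\]
\end{definition}

The slices $e_j(\cdot,\theta)$ remain in $H^s_\beta$. The residual $e_j$ vanishes on the meridians
$\lambda_1,\dots,\lambda_j$ and on the parallels of the pivots used so far. Since $|c_j|\le\tau$, we have
\begin{equation}\label{eq:growth}
\|e_j(\lambda,\cdot)\|_\infty\le \ee^{L}\,\|e_{j-1}(\lambda,\cdot)\|_\infty
\quad\text{for every }\lambda\in\Sigma_\beta,\qquad L=\log(1+\tau).
\end{equation}
The benchmark for GE is the best approximation from the meridians it has sampled. Define
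\[
V_j=\operatorname{span}\{f(\lambda_1,\cdot),\dots,f(\lambda_j,\cdot)\},\qquad
D_j=\sup_{\lambda\in\R}\dist\bigl(f(\lambda,\cdot),V_j\bigr),
\]
where $V_0=\{0\}$ and distances are measured in the supremum norm on $Y$. The sequence $D_j$ is
nonincreasing.

\subsection{Large pivots are rare}
A single pivot can exceed $D_{j-1}$ by an exponential factor. The next lemma shows that this cannot
happen often. Its proof subtracts approximations from the rows of a determinant and then applies
Hadamard's inequality, as in~\cite[App.~A]{Gilles}. The additional observation is that~\eqref{eq:partial}
allows us to keep only the pivots that we wish to count.

\begin{lemma}\label{lem:budget}
In a GE sequence with tolerance $\tau$, every set $J\subseteq\{1,\dots,n\}$ of non-idle steps satisfies
\[
\prod_{j\in J}\frac{\tau|p_j|}{D_{j-1}}\le(\tau\sqrt n\,)^n .
\]
\end{lemma}
\begin{proof}
Let $I$ be the set of all non-idle steps up to $n$. For $j\le n$,
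\[
f(\lambda_j,\cdot)=e_{j-1}(\lambda_j,\cdot)+\sum_{i\in I,\ i<j}r_i(\lambda_j)\,c_i .
\]
By induction, $V_j$ is spanned by the $c_i$ with $i\in I$ and $i\le j$. The same identity shows that for
$j\in I$,
\[
\delta_j:=\dist(c_j,V_{j-1})\le\min\{\tau,\ D_{j-1}/|p_j|\}.
\]
The matrix $[c_j(\theta_l)]_{j,l\in I}$ is unit upper triangular. Subtract from each $c_j$ a best
approximation in $V_{j-1}$. This subtracts from each row a combination of earlier rows, so the determinant
remains $1$, while the entries of row $j$ become at most $\delta_j$ in modulus. By Hadamard's inequality,
\[
1\le n^{n/2}\prod_{j\in I}\delta_j\le n^{n/2}\,\tau^{\,n-|J|}\prod_{j\in J}\frac{D_{j-1}}{|p_j|}.
\]
In particular $D_{j-1}>0$ for $j\in J$, and the claim follows.
\end{proof}

\subsection{Analytic functions with many zeros}
The next two lemmas are standard consequences of the maximum principle and duality. Let
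\[
\kappa=\kappa(\beta)=\tanh\bigl(\pi^2/(4\beta)\bigr)<1 .
\]

\begin{lemma}\label{lem:zeros}
Let $h\in H^\pm_\beta$ with $\|h\|_\beta\le1$, and let $0\le z_1<\dots<z_n<\pi$.
\begin{enumerate}
\item[(a)] If $h(z_l)=0$ for all $l$, then $\|h\|_\infty\le\kappa^n$.
\item[(b)] If $z_{l+1}-z_l\ge1/(4n)$ for $l<n$ and $|h(z_l)|\le\delta$ for all $l$, then
$\|h\|_\infty\le\kappa^n+2\delta(8\pi\ee/\kappa)^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $|h|$ is $\pi$-periodic, it suffices to bound it on $[0,\pi]$. The function
$B(z)=\tanh(\pi z/(4\beta))$ maps $\Sigma_\beta$ conformally onto the unit disk, with $B(0)=0$. For real
$|x|\le\pi$, concavity gives $\kappa|x|/\pi\le|B(x)|\le\kappa$. Let $u$ be any bounded analytic function
on $\Sigma_\beta$ that vanishes at all the $z_l$. Repeated use of Schwarz's lemma gives
\begin{equation}\label{eq:schwarz}
|u(\lambda)|\le\|u\|_\beta\prod_{l=1}^n|B(\lambda-z_l)|\le\|u\|_\beta\,\kappa^n,\qquad\lambda\in[0,\pi].
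\end{equation}
This proves (a). For (b), let
$P(\lambda)=\sum_l h(z_l)\prod_{i\ne l}B(\lambda-z_i)/B(z_l-z_i)$. Then
\[
\|P\|_\beta\le\delta\Bigl(\frac{4\pi n}{\kappa}\Bigr)^{n-1}\sum_{l=1}^n\frac1{(l-1)!\,(n-l)!}
=\delta\Bigl(\frac{8\pi}{\kappa}\Bigr)^{n-1}\frac{n^n}{n!}\le\delta\Bigl(\frac{8\pi\ee}{\kappa}\Bigr)^n .
\]
Applying~\eqref{eq:schwarz} to $u=h-P$ yields $|h|\le\|P\|_\beta+(1+\|P\|_\beta)\kappa^n$ on $[0,\pi]$.
\end{proof}

\begin{lemma}\label{lem:D}
If $\lambda_1,\dots,\lambda_n\in[0,\pi)$ are distinct, then $D_n\le\min\{\kappa^n,R_n\}$, where
\[
R_n=\frac{\|w_n\|_\infty}{\min_{|\im\lambda|=\beta}|w_n(\lambda)|},\qquad
w_n(\lambda)=\prod_{j=1}^n2\sin(\lambda-\lambda_j).
\]
\end{lemma}
\begin{proof}
Let $Z\subset H^s_\beta$ be the subspace of functions that vanish at all the $\lambda_j$. For $h\in Z$,
the quotient $h/w_n$ is analytic and $2\pi$-periodic in $\Sigma_\beta$, so the maximum principle gives
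$\|h\|_\infty\le R_n\|h\|_\beta$. By this and Lemma~\ref{lem:zeros}(a), evaluation at a real point
$\lambda$ has norm at most $\min\{\kappa^n,R_n\}$ on $Z$.

Extend this functional, by the Hahn--Banach theorem, to a functional $\varphi$ on $H_\beta^s$ with the same
norm. The functional $h\mapsto h(\lambda)-\varphi(h)$ vanishes on $Z$, so it equals
$\sum_ja_jh(\lambda_j)$ for some scalars $a_j$. Taking $h=f(\cdot,\theta)$ gives
$|f(\lambda,\theta)-\sum_ja_jf(\lambda_j,\theta)|\le\min\{\kappa^n,R_n\}$ for every $\theta\in Y$.
\end{proof}

\section{Geometric convergence with rook pivoting}\label{sec:rook}

\subsection{Rook pivoting on one part}
After $n$ non-idle steps, the residual vanishes on $n$ meridians. By Lemma~\ref{lem:zeros} this gains a
factor $\kappa^n$, but~\eqref{eq:growth} may lose a factor $(1+\tau)^n$ in the strip. This competition is
the source of conditions such as~\eqref{eq:old}. We avoid it by showing that, with rook pivots, the
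residual grows only subexponentially in a thinner strip.

\begin{theorem}\label{thm:scalarrook}
Consider a GE sequence with tolerance $\tau$ whose first $n\ge1$ steps are non-idle and also satisfy
$\|r_j\|_\infty\le\tau|p_j|$. Let $\omega=\log(1/\kappa(\beta))$ and $\beta'=\beta\omega/(\omega+2L)$. Then
\[
\|e_n\|_\infty\le(1+n\tau)(1+\tau)^{\nu_n}\,\kappa(\beta')^n,\qquad
\nu_n=1+2\sqrt{n\log(\tau\sqrt n\,)/\omega}.
\]
In particular, $\|e_n\|_\infty\le C_1q_1^n$, where $C_1\ge1$ and $0<q_1<1$ depend only on $\beta$ and $\tau$.
\end{theorem}
\begin{proof}
The $\lambda_j$ are distinct because no step is idle. Thus $D_{j-1}\le\ee^{-\omega(j-1)}$ by
Lemma~\ref{lem:D}. Call step $j$ \emph{large} if $\tau|p_j|>\ee^{-\omega(j-1)/2}$. Let $J$ be the set of
large steps up to $n$, and let $\nu=|J|$. Lemma~\ref{lem:budget} gives
\[
\frac{\omega\,\nu(\nu-1)}{4}\le\sum_{j\in J}\frac{\omega(j-1)}2\le n\log(\tau\sqrt n\,),
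\]
so $\nu\le\nu_n$.

Suppose that step $j$ is not large. Then $\|r_j\|_\infty\le\ee^{-\omega(j-1)/2}$ by hypothesis, and
$\|r_j\|_\beta\le\ee^{L(j-1)}$ by~\eqref{eq:growth}. Let $\lambda\in\Sigma_{\beta'}$ and
$t=|\im\lambda|/\beta$, so that $t<\omega/(\omega+2L)$. The three-lines theorem gives
\[
|r_j(\lambda)|\le\|r_j\|_\infty^{1-t}\,\|r_j\|_\beta^{t}
\le\exp\Bigl(\tfrac12(j-1)\bigl(t(\omega+2L)-\omega\bigr)\Bigr)\le1 .
\]
Hence $\|e_j\|_{\beta'}\le\|e_{j-1}\|_{\beta'}+\tau$. At a large step,
$\|e_j\|_{\beta'}\le(1+\tau)\|e_{j-1}\|_{\beta'}$ by~\eqref{eq:growth}. Therefore
\[
\|e_n\|_{\beta'}\le(1+n\tau)(1+\tau)^{\nu}.
\]
Each slice $e_n(\cdot,\theta)$ vanishes at $\lambda_1,\dots,\lambda_n$, so Lemma~\ref{lem:zeros}(a) in the
strip $\Sigma_{\beta'}$ proves the bound. Since $\nu_n=o(n)$, any $q_1\in(\kappa(\beta'),1)$ serves in the
last assertion.
\end{proof}

The theorem makes no assumption on where the pivots lie, and it fails if analyticity is replaced by
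$C^\infty$ smoothness. For example, let $f=f_1+f_2$, where the supports of the smooth functions $f_1$ and
$f_2\neq0$ have disjoint projections onto both axes, and $f_1$ has infinite rank. Complete pivots for $f_1$
are rook pivots for $f$, and they never alter $f_2$.

\subsection{Rook pivoting on the sphere}
In the coupled procedure, we must also ensure that neither part is neglected. For this purpose, fix
\emph{probe longitudes} $\xi_1,\xi_2,\ldots\in[0,\pi)$ such that
\begin{equation}\label{eq:probes}
|\xi_i-\xi_j|\ge1/k\qquad\text{whenever } i<j\le k .
\end{equation}
The dyadic sequence $0,\frac\pi2,\frac\pi4,\frac{3\pi}4,\frac\pi8,\frac{3\pi}8,\ldots$ is an example.
Figure~\ref{fig:rook} describes the procedure.

\begin{figure}[ht]
\centering
\fbox{\parbox{.93\textwidth}{
\textbf{Algorithm: Structure-preserving GE with rook pivoting}

\smallskip
\textbf{Input:} A BMC function $\tf$, parameters $0<\alpha,\gamma\le1$, and probes
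satisfying~\eqref{eq:probes}

\textbf{Output:} Approximants $\tf-\te_k$ of rank at most $2k$

\smallskip
Set $\te=\tf$.

\textbf{for} $k=1,2,\ldots$

\quad Choose any $(\lambda_k,\theta_k)$ with $\sigma(\lambda_k,\theta_k)>0$ such that
\[
\sigma(\lambda_k,\theta_k)\ge\gamma\,\sigma(\lambda,\theta)
\quad\text{whenever }\lambda=\lambda_k,\ \theta=\theta_k,\text{ or }\lambda=\xi_k,
\]

\quad and apply~\eqref{eq:step} with this pivot. If $\sigma(\xi_k,\cdot)\equiv0$, the step may be skipped.

\quad Set $\te_k=\te$.

\textbf{end}}}
\caption{Each pivot is compared with the residual on three circles only. The function $\sigma$ always
refers to the current residual.}
\label{fig:rook}
\end{figure}

A global maximizer of $\sigma$ is an admissible pivot, so the procedure of~\cite{TWW} is included. For
$\gamma<1$, a pivot can also be found by one-dimensional searches. Start at a maximizer of $\sigma$ on the
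probe meridian, and move along the current meridian or parallel whenever this increases $\sigma$ by a
factor greater than $1/\gamma$. The search stops because $\sigma$ is bounded.

\begin{theorem}\label{thm:rook}
Let $\beta>0$ and $0<\alpha,\gamma\le1$. There are constants $C$ and $q<1$, depending only on $\beta$,
$\alpha$, and $\gamma$, such that for every $\tf\in\A_\beta$, every run of the procedure in
Figure~\ref{fig:rook} satisfies
\[
\|\te_k\|_\infty\le C\,\|\tf\|_\beta\;q^k,\qquad k\ge1 .
\]
\end{theorem}
\begin{proof}
We may assume that $\|\tf\|_\beta=1$, so that $\|\tf^\pm\|_\beta\le1$. Let $\tau=1/(\alpha\gamma)$, and let
$K_j^s$ be the number of updates of part $s$ in the first $j$ steps. By~\eqref{eq:parts}, these updates
satisfy the hypotheses of Theorem~\ref{thm:scalarrook}. Thus
\begin{equation}\label{eq:eachpart}
\|\te_j^s\|_\infty\le C_1q_1^{K_j^s},\qquad j\ge0,\quad s\in\{+,-\}.
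\end{equation}
Fix $k$ and $s$, and let $\eta\in(0,1/4]$ be a constant to be chosen below. If $K_k^s\ge\eta k$,
then~\eqref{eq:eachpart} gives $\|\te_k^s\|_\infty\le C_1q_1^{\eta k}$.

Now suppose that $K_k^s<\eta k$. At least $3k/4$ of the first $k$ steps do not update part $s$. Discard
those that are among the first $\lfloor k/4\rfloor$ updates of the other part, and call the remaining
set $J$. Then $|J|\ge k/2$. We claim that
\[
\|\te^s_{j-1}(\xi_j,\cdot)\|_\infty\le\delta:=\gamma^{-1}C_1q_1^{k/4-1},\qquad j\in J.
\]
If step $j$ is skipped, the left-hand side is zero. If not, then $\sigma(\lambda_j,\theta_j)$ is attained
by the other part, which has already been updated at least $\lfloor k/4\rfloor$ times. Hence
$\sigma(\lambda_j,\theta_j)\le\gamma\delta$ by~\eqref{eq:eachpart}, and the condition on the probe meridian
proves the claim.

Fix $\theta$ and let $h=\ee^{-L\eta k}\,\te_k^s(\cdot,\theta)$. Part $s$ has been updated fewer than
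$\eta k$ times, so~\eqref{eq:growth} gives $\|h\|_\beta\le1$ and $|h(\xi_j)|\le\delta$ for $j\in J$. Choose
$\varepsilon\in(0,1/2]$, depending only on $\beta$ and $\tau$, such that
$(8\pi\ee/\kappa)^\varepsilon q_1^{1/4}<1$. Let $n=\lfloor\varepsilon k\rfloor$. If $n\ge1$, sort the
probes $\xi_j$, $j\in J$, and keep those in positions $l\lfloor|J|/n\rfloor$ for $1\le l\le n$.
By~\eqref{eq:probes}, they are separated by at least $|J|/(2nk)\ge1/(4n)$. Lemma~\ref{lem:zeros}(b) gives
\[
\|h\|_\infty\le\kappa^{\varepsilon k-1}+2\delta\,(8\pi\ee/\kappa)^{\varepsilon k}\le C_2q_2^k,
\]
where $C_2$ and $q_2<1$ depend only on $\beta$, $\alpha$, and $\gamma$. This also holds if $n=0$, because
then $\kappa^{\varepsilon k-1}\ge1$.

Since $q_2$ does not depend on $\eta$, we can choose $\eta$ so that $\ee^{L\eta}q_2<1$. In both cases we
obtain $\|\te_k^s\|_\infty\le\max\{C_1,C_2\}\,q^k$ with $q=\max\{q_1^\eta,\ee^{L\eta}q_2\}<1$. Adding the
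bounds for the two parts completes the proof.
\end{proof}

The constant $q$ from this proof is very close to $1$ when the strip is thin. In that regime it does not
compete with the explicit rate of~\cite{Gilles} for global pivots. The next section obtains the optimal
rate by a different choice of pivots.

\section{An optimal rate with random meridians}\label{sec:random}
We now give up the search along parallels. The procedure in Figure~\ref{fig:random} draws a meridian and
eliminates the residual on it. We assume that the rule for choosing among admissible pivots is measurable
and depends only on the meridians drawn so far.

\begin{figure}[ht]
\centering
\fbox{\parbox{.93\textwidth}{
\textbf{Algorithm: Structure-preserving GE along random meridians}

\smallskip
\textbf{Input:} A BMC function $\tf$ and parameters $0<\alpha,\gamma\le1$

\textbf{Output:} Approximants $\tf-\te_n$ of rank at most $2n$

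\smallskip
Set $\te=\tf$.

\textbf{for} $n=1,2,\ldots$

\quad Draw $\lambda_n$ uniformly from $[0,\pi)$, independently of the earlier draws.

\quad \textbf{while} $\sigma(\lambda_n,\cdot)\not\equiv0$

\qquad Choose $\theta^*\in[0,\pi]$ with $\sigma(\lambda_n,\theta^*)\ge\gamma\max_\theta\sigma(\lambda_n,\theta)$.

\qquad Apply~\eqref{eq:step} with pivot $(\lambda_n,\theta^*)$.

\quad \textbf{end}

\quad Set $\te_n=\te$.

\textbf{end}}}
\caption{After $n$ rounds, $\tf$ has been sampled on $n$ meridians and at most $2n$ parallels.}
\label{fig:random}
\end{figure}

A part that has been updated in round $n$ vanishes on the meridian $\lambda_n$. Since $\alpha>0$, it is not
updated again in that round. The inner loop therefore runs at most twice, and it updates each part exactly
once unless that part already vanishes on the meridian. By~\eqref{eq:parts}, if $\tf\in\A_\beta$ and
$\|\tf\|_\beta\le1$, then $(\te_n^+)$ and $(\te_n^-)$ are GE sequences with tolerance
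$\tau=1/(\alpha\gamma)$ and longitudes $\lambda_1,\lambda_2,\ldots$.

\subsection{A large residual produces many large pivots}
We use Erd\'elyi's trigonometric Remez inequality~\cite[Thm.~5.1.2]{BE}. It states that there is an
absolute constant $c_0$ with the following property. If $Q$ is a real trigonometric polynomial of degree at
most $N$, and $|Q|\le1$ on $[-\pi,\pi)$ outside a set of measure $\mu\le\pi/2$, then
$\|Q\|_\infty\le\ee^{c_0N\mu}$.

\begin{lemma}\label{lem:remez}
For each $\beta>0$ there is $c_\beta>0$ with the following property. Let $4\le m\le T$, and let
$h\in H^\pm_\beta$ be nonzero with $\|h\|_\beta\le\ee^T\|h\|_\infty$. If $\lambda$ is uniform on $[0,\pi)$,
then
\[
\mathbb{P}\bigl(|h(\lambda)|\ge\ee^{-m}\|h\|_\infty\bigr)\ge c_\beta\,m/T .
\]
\end{lemma}
\begin{proof}
Scale $h$ so that $\|h\|_\infty=1=h(\lambda_0)$ for some real $\lambda_0$. Its $l$th Fourier coefficient is
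at most $\ee^{T-\beta|l|}$ in modulus. The Fourier projection of degree $N$ therefore differs from $h$ by at
most $2\ee^{T-\beta N}/\beta$ on $\R$. This is at most $\ee^{-T}$ for some integer $1\le N\le C_\beta T$.
Let $Q$ be the real part of this projection, and let
$E=\{\lambda\in[-\pi,\pi):|h(\lambda)|\ge\ee^{-m}\}$.

We have $Q(\lambda_0)\ge1/2$, and $|Q|\le2\ee^{-m}$ outside $E$. If $|E|\le\pi/2$, then the Remez
inequality gives $\ee^m/4\le\ee^{c_0N|E|}$, and so $|E|\ge m/(2c_0C_\beta T)$. Otherwise,
$|E|>\pi/2\ge m/T$. Since $|h|$ is $\pi$-periodic, the probability in question is $|E|/(2\pi)$.
\end{proof}

A residual that is large at step $n$ was already large for many steps, by~\eqref{eq:growth}. By
Lemma~\ref{lem:remez}, random meridians then detect it more often than Lemma~\ref{lem:budget} permits.
This replaces the exponential factor in the estimate of~\cite{Bebendorf} by a subexponential one.

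\begin{proposition}\label{prop:quasi}
Let $A>0$. Consider a GE sequence with tolerance $\tau$ in which the $\lambda_j$ are independent and uniform
on $[0,\pi)$, and $\theta_j$ is a measurable function of $\lambda_1,\dots,\lambda_j$. Let
$m=\lceil n^{2/3}\log n\rceil$. For $n\ge n_0(\beta,\tau,A)$, with probability at least
$1-\frac14\exp(-n^{1/3})$,
\begin{equation}\label{eq:quasi}
\|e_n\|_\infty\le\ee^{(L+2)m}\max\{D_{n-m},\ \ee^{-An}\}.
\end{equation}
\end{proposition}
\begin{proof}
Take $n$ so large that $4\le m\le n/2$ and $n\ge\tau^2$. Let $\Delta=\max\{D_{n-m},\ee^{-An}\}$ and
$T=(L+A+1)n$. For $n-m<j\le n$, the event
\[
G_j=\bigl\{\|e_{j-1}\|_\infty>\ee^{2m}\Delta\bigr\}
\]
is determined by $\lambda_1,\dots,\lambda_{j-1}$. Let $\chi_j=1$ if $G_j$ fails or if
$\|e_{j-1}(\lambda_j,\cdot)\|_\infty\ge\ee^m\Delta$, and let $\chi_j=0$ otherwise. Write
$S=\sum_{j=n-m+1}^n\chi_j$.

On $G_j$, some slice $h=e_{j-1}(\cdot,\theta)$ satisfies $\|h\|_\infty>\ee^{2m}\Delta\ge\ee^{-An}$.
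By~\eqref{eq:growth}, $\|h\|_\beta\le\ee^{Ln}\le\ee^T\|h\|_\infty$. Since $\lambda_j$ is independent of the
earlier longitudes, Lemma~\ref{lem:remez} gives
\[
\mathbb{P}(\chi_j=1\mid\lambda_1,\dots,\lambda_{j-1})\ge c_\beta m/T .
\]
This also holds off $G_j$, where $\chi_j=1$. Thus the conditional expectation of $\ee^{-\chi_j}$ is at most
$\exp(-c_\beta m/(2T))$, and $\mathbb{E}\,\ee^{-S}\le\exp(-c_\beta m^2/(2T))$. By Markov's inequality,
\[
\mathbb{P}(S\le n^{1/3})\le\exp\Bigl(n^{1/3}-\frac{c_\beta\,n^{1/3}\log^2n}{2(L+A+1)}\Bigr)
\le\tfrac14\exp(-n^{1/3})
\]
for all sufficiently large $n$.

It remains to show that $S\le n^{1/3}$ whenever~\eqref{eq:quasi} fails. In that case, all the events $G_j$
occur, by~\eqref{eq:growth}. Every step with $\chi_j=1$ is then non-idle, and~\eqref{eq:partial} gives
$\tau|p_j|\ge\ee^m\Delta\ge\ee^mD_{j-1}$. Applying Lemma~\ref{lem:budget} to these steps yields
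$mS\le n\log(\tau\sqrt n\,)\le n\log n$, so $S\le n^{1/3}$.
\end{proof}

\subsection{The rate of convergence}
To bound $D_{n-m}$, we need a routine estimate for the quantity $R_n$ of Lemma~\ref{lem:D}.

\begin{lemma}\label{lem:R}
Let the $\lambda_j$ be independent and uniform on $[0,\pi)$. For $n\ge n_0(\beta)$, with probability at
least $1-\exp(-2n^{1/3})$, we have $R_n\le\exp(-\beta n+20n^{2/3}\log n)$.
\end{lemma}
\begin{proof}
Let $U_l=\sum_{j=1}^n\ee^{-2\ii l\lambda_j}$ for $l\ge1$. Its real and imaginary parts are sums of
independent, centered variables in $[-1,1]$. Hoeffding's inequality~\cite{Hoeffding} gives
$\mathbb{P}(|U_l|>t)\le4\exp(-t^2/(4n))$. Hence $|U_l|\le4n^{2/3}$ for all $l\le n^2$, except with
probability at most $4n^2\exp(-4n^{1/3})$, which is below $\exp(-2n^{1/3})$ for large $n$. Using
$|U_l|\le n$ for $l>n^2$, we then have
\[
\Gamma:=\sum_{l\ge1}\frac{\ee^{-2l/n}|U_l|}{l}\le4n^{2/3}(1+2\log n)+1 .
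\]
For real $x$ and $y>0$, the identity $2|\sin(x+\ii y)|=\ee^y|1-\ee^{2\ii x-2y}|$ gives
\[
\log|w_n(x\pm\ii y)|=ny-\operatorname{Re}\sum_{l\ge1}\frac{\ee^{2\ii lx-2ly}\,U_l}{l}.
\]
For $y\ge1/n$, this differs from $ny$ by at most $\Gamma$. Moreover $|w_n(x)|\le|w_n(x+\ii/n)|$, because
$|\sin(x+\ii y)|^2=\sin^2x+\sinh^2y$. Therefore $\log R_n\le1+2\Gamma-\beta n$ when $n\ge1/\beta$, and the
claim follows for large $n$.
\end{proof}

\begin{theorem}\label{thm:random}
Let $\beta>0$ and $0<\alpha,\gamma\le1$. There is a constant $C$, depending only on $\beta$, $\alpha$, and
$\gamma$, such that for every $\tf\in\A_\beta$ and every $n\ge2$, the procedure in Figure~\ref{fig:random}
satisfies
\begin{equation}\label{eq:main}
\|\te_n\|_\infty\le\|\tf\|_\beta\,\exp\bigl(-\beta n+Cn^{2/3}\log n\bigr)
\end{equation}
with probability at least $1-\exp(-n^{1/3})$. For each $\tf\in\A_\beta$, almost surely, \eqref{eq:main}
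holds for all sufficiently large $n$.
\end{theorem}
\begin{proof}
Assume that $\|\tf\|_\beta=1$, and let $n$ be large. Apply Proposition~\ref{prop:quasi} with $A=\beta$ to
both parts, and apply Lemma~\ref{lem:R} to the first $n-m\ge n/2$ longitudes. The total probability of
failure is at most
\[
\tfrac12\exp(-n^{1/3})+\exp\bigl(-2(n/2)^{1/3}\bigr)\le\exp(-n^{1/3}).
\]
The longitudes are almost surely distinct. Outside the failure events, Lemma~\ref{lem:D} therefore gives
$D_{n-m}\le\exp(-\beta(n-m)+20m)$ for both parts. Consequently,
\[
\|\te_n\|_\infty\le\|\te_n^+\|_\infty+\|\te_n^-\|_\infty\le2\exp\bigl(-\beta n+(\beta+L+22)m\bigr).
\]
This proves~\eqref{eq:main} for large $n$. The remaining $n\ge2$ are covered by enlarging $C$, since
$\|\te_n\|_\infty\le2\ee^{Ln}$ always. The last assertion follows from the Borel--Cantelli lemma.
\end{proof}

\subsection{Optimality and the role of randomness}
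The exponential rate in~\eqref{eq:main} does not depend on $\alpha$ or $\gamma$. It is the rate of Fourier
truncation in $\lambda$, and the usual singular value argument shows that it cannot be improved on
$\A_\beta$.

\begin{proposition}\label{prop:lower}
For every $\beta>0$ there is $\tf\in\A_\beta$ such that
$\|\tf-v\|_\infty\ge\frac12(n+1)^{-2}\ee^{-\beta(n+1)}$ for every $n$ and every continuous $v$ of rank at
most $2n$.
\end{proposition}
\begin{proof}
Let
\[
\tf(\lambda,\theta)=\sum_{l\ge1}\frac{\ee^{-\beta l}}{l^2}
\Bigl[\cos(l\lambda)\cos\bigl(2l\theta-\tfrac{l\pi}2\bigr)
+\sin(l\lambda)\cos\bigl((2l+1)\theta-\tfrac{l\pi}2\bigr)\Bigr].
\]
The factors in $\theta$ have parity $(-1)^l$, and the series converges uniformly for
$\lambda\in\Sigma_\beta$. Thus $\tf\in\A_\beta$. In each variable, the factors are orthogonal with norm
$1/\sqrt2$ for normalized Lebesgue measure on $[-\pi,\pi]$. The singular values of $\tf$ are therefore
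$\frac12l^{-2}\ee^{-\beta l}$, each occurring twice. By Schmidt's approximation theorem, the $L^2$ error of
$v$ is at least the $(2n+1)$st singular value, and so is its uniform error.
\end{proof}

One might hope that equidistributed meridians work as well as random ones. The next result rules this out.
It embeds Wilkinson's example of exponential growth under partial pivoting~\cite{Wilkinson} in a Newton series.

\begin{proposition}\label{prop:diverge}
Let $0<\beta<\log2$, and let $\lambda_1,\lambda_2,\ldots\in[0,\pi)$ be any sequence of distinct longitudes.
There is a real $\tf\in\A_\beta$ such that the procedure in Figure~\ref{fig:random}, run with these
longitudes, $\gamma=1$, and any $0<\alpha\le1$, has $\limsup_{n\to\infty}\|\te_n\|_\infty=\infty$.
\end{proposition}
\begin{proof}
Choose $t\in(0,1)$ and $\mu$ with $\beta<\mu<\log(1+t)$. Let $W_j$ be $w_j$ for even $j$, and
$w_j(\lambda)\sin(\lambda-\lambda_1)$ for odd $j$, scaled so that $\|W_j\|_\infty=1$. Here $W_0=1$. Then
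$W_j$ is a real, $\pi$-periodic trigonometric polynomial of degree at most $j+1$, and its zeros in $[0,\pi)$
are exactly $\lambda_1,\dots,\lambda_j$. By the maximum principle, $\|W_j\|_\beta\le\ee^{\beta(j+1)}$.

Take continuous functions $\phi_j:[0,\pi]\to[0,1]$ with disjoint supports, such that $\phi_j$ equals $1$ at
exactly one point $\theta_j$. Extend them evenly to $[-\pi,\pi]$. Let $n_0=0$ and $n_l=l!$ for $l\ge1$. For
$n_{l-1}<j\le n_l$, define
\[
\psi_j=\sum_{i=j}^{n_l}\phi_i,\qquad
g_j=\begin{cases}\phi_j-t\psi_{j+1},&j<n_l,\\ \psi_{n_{l-1}+1},&j=n_l.\end{cases}
\]
Since $|g_j|\le1$ and $\mu>\beta$, the function
\begin{equation}\label{eq:bad}
\tf(\lambda,\theta)=\sum_{i\ge1}\ee^{-\mu i}\,W_{i-1}(\lambda)\,g_i(\theta)
\end{equation}
belongs to $\A_\beta$. It has $\tf^-=0$, so only the part $\te^+$ is ever updated.

We claim that, for $n_{l-1}<j\le n_l$, the residual $\te_{j-1}$ is obtained from~\eqref{eq:bad} by deleting
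the terms with $i<j$ and replacing $g_{n_l}$ by $(1+t)^{j-1-n_{l-1}}\psi_j$. This is true for $j=1$. Assume
it for $j$. On the meridian $\lambda_j$, only the term $i=j$ survives. Since $t<1$, the pivot is at $\theta_j$.

If $j<n_l$, the step replaces each factor $g(\theta)$ in the series by $g(\theta)-g(\theta_j)g_j(\theta)$.
Only the factors with indices $j$ and $n_l$ are nonzero at $\theta_j$. The first is deleted, and the second
changes as claimed because $\psi_j-g_j=(1+t)\psi_{j+1}$. If $j=n_l$, only the factor with index $j$ is nonzero
at $\theta_j$, and the step deletes that term. This proves the claim.

Taking $j=n_l$ and evaluating on the parallel $\theta_{n_l}$ gives
\[
\|\te_{n_l-1}\|_\infty\ge\ee^{-\mu n_l}(1+t)^{n_l-1-n_{l-1}}.
\]
The right-hand side tends to infinity, because $n_{l-1}/n_l\to0$ and $\mu<\log(1+t)$.
\end{proof}

\section{Functions on the square}\label{sec:square}
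The estimates for a single part also apply to ordinary GE, as used in~\cite{Bebendorf,Chebfun2}:
\[
e_0=f,\qquad e_j(x,y)=e_{j-1}(x,y)-\frac{e_{j-1}(x,y_j)\,e_{j-1}(x_j,y)}{p_j},\qquad p_j=e_{j-1}(x_j,y_j)\neq0 .
\]
Let $E_\rho$ be the open region bounded by the ellipse with foci $\pm1$ whose semiaxes sum to $\rho$.

\begin{corollary}\label{cor:square}
Let $\rho>1$ and $\tau\ge1$. There are constants $C$ and $q<1$, depending only on $\rho$ and $\tau$, with the
following properties. Let $f:[-1,1]^2\to\C$ be continuous, and suppose that each $f(\cdot,y)$ extends
analytically to $E_\rho$ with modulus at most $1$.
\begin{enumerate}
\item[(a)] If $|e_{j-1}|\le\tau|p_j|$ on the two lines $x=x_j$ and $y=y_j$ for each $j\le n$, then
$\|e_n\|_\infty\le Cq^n$.
\item[(b)] Let the $x_j$ be independent with density $1/(\pi\sqrt{1-x^2}\,)$. Let $y_j$ be a measurable
function of $x_1,\dots,x_j$ such that $|e_{j-1}|\le\tau|p_j|$ on the line $x=x_j$, and skip the step if
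$e_{j-1}$ vanishes on that line. Then, for each $n\ge2$, with probability at least $1-\exp(-n^{1/3})$,
\[
\|e_n\|_\infty\le\rho^{-n}\exp\bigl(Cn^{2/3}\log n\bigr).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\beta=\frac12\log\rho$ and $F(\lambda,y)=f(\cos2\lambda,y)$. Then $F(\cdot,y)\in H^+_\beta$ and
$\|F\|_\beta\le1$. Writing $x_j=\cos2\lambda_j$, we see that the functions $e_j(\cos2\lambda,y)$ form a GE
sequence for $F$ with tolerance $\tau$. Part (a) follows from Theorem~\ref{thm:scalarrook}.

In (b), we may take the $\lambda_j$ independent and uniform on $[0,\pi)$. Since
$F(\pi-\lambda,\cdot)=F(\lambda,\cdot)$, the space $V_n$ is also spanned by the slices at the $2n$ longitudes
$\lambda_j$ and $\pi-\lambda_j$, which are almost surely distinct. The sine product for these longitudes is
$w_n(\lambda)w_n(-\lambda)$, so Lemma~\ref{lem:D} gives $D_n\le R_n^2$. The result now follows from
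Proposition~\ref{prop:quasi} with $A=2\beta$ and Lemma~\ref{lem:R}, as in the proof of
Theorem~\ref{thm:random}.
\end{proof}

Under the same assumption of analyticity in one variable, part (b) has twice the exponent of the bound for
global pivoting in~\cite[Cor.~3.4]{Gilles}. It concerns the last iterate, and it uses one line search per step.

\section*{Conclusions}
For functions that are bounded and analytic in longitude in some strip, structure-preserving GE needs
neither a wide strip nor a global pivot search. Rook pivots, safeguarded by one probe meridian per step,
give geometric convergence. Partial pivoting along uniformly random meridians attains, with high
probability, the best exponential rate for the class. Prescribed meridians can lead to divergence when
$\beta<\log2$. We have not determined the best rate for rook pivoting, and we do not know whether the term
$n^{2/3}\log n$ can be reduced. The effects of rounding errors and of discretizing the slices also remain to
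be analyzed.

\begin{thebibliography}{99}

\bibitem{Bebendorf}
M.~Bebendorf, \emph{Approximation of boundary element matrices}, Numer. Math., 86 (2000), pp.~565--589.

\bibitem{BE}
P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, New York, 1995.

\bibitem{CKM}
A.~Cortinovis, D.~Kressner, and S.~Massei, \emph{On maximum volume submatrices and cross approximation for
symmetric semidefinite and diagonally dominant matrices}, Linear Algebra Appl., 593 (2020), pp.~251--268.

\bibitem{DPW}
R.~DeVore, G.~Petrova, and P.~Wojtaszczyk, \emph{Greedy algorithms for reduced bases in Banach spaces},
Constr. Approx., 37 (2013), pp.~455--466.

\bibitem{DG}
R.~Divan and M.~A. Gilles, \emph{Convergence rates of randomly pivoted methods for low-rank approximation},
arXiv:2609.06287, 2026.

\bibitem{Foster}
L.~V. Foster, \emph{The growth factor and efficiency of Gaussian elimination with rook pivoting},
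J. Comput. Appl. Math., 86 (1997), pp.~177--194.

\bibitem{Gilles}
M.~A. Gilles, \emph{Convergence rates for pivoted QR and LU}, arXiv:2607.26863, 2026.

\bibitem{Hoeffding}
W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables},
J. Amer. Statist. Assoc., 58 (1963), pp.~13--30.

\bibitem{SU}
R.~Shah and J.~Urschel, \emph{Entry growth in Gaussian elimination}, arXiv:2608.19189, 2026.

\bibitem{Chebfun2}
A.~Townsend and L.~N. Trefethen, \emph{An extension of Chebfun to two dimensions},
SIAM J. Sci. Comput., 35 (2013), pp.~C495--C518.

\bibitem{TT}
A.~Townsend and L.~N. Trefethen, \emph{Continuous analogues of matrix factorizations},
Proc. R. Soc. A, 471 (2015), 20140585.

\bibitem{TWW}
A.~Townsend, H.~Wilber, and G.~B. Wright, \emph{Computing with functions in spherical and polar geometries
I. The sphere}, SIAM J. Sci. Comput., 38 (2016), pp.~C403--C425; arXiv:1510.08094.

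\bibitem{WTW}
H.~Wilber, A.~Townsend, and G.~B. Wright, \emph{Computing with functions in spherical and polar geometries
II. The disk}, SIAM J. Sci. Comput., 39 (2017), pp.~C238--C262; arXiv:1604.03061.

\bibitem{Wilkinson}
J.~H. Wilkinson, \emph{Error analysis of direct methods of matrix inversion}, J. ACM, 8 (1961), pp.~281--330.

\end{thebibliography}

\end{document}
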